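# A Short Proof of Polynomial Solvability for Stochastic Capacitated Lot-Sizing with Backlogging on Branching Trees

Claude

*Autonomous unpublished manuscript*

Lot-sizing with varying capacities is NP-hard, yet Guan proved that its stochastic version with backlogging is tractable on scenario trees in which all leaves lie in the last period and every other node has at least two children. For such a tree with $n$ nodes, the whole optimal value function can be computed in $\mathcal O(n^4)$ arithmetic operations. We derive this theorem from one elementary lemma, with no case analysis and no structure theory for optimal solutions. A second look at the lemma shows that, on the same trees, our algorithm needs only $\mathcal O(n^2\log n)$ operations, while the value function can have $\Omega(n^2)$ breakpoints. For a given initial inventory and an arbitrary scenario tree with $T$ periods, the argument also solves the constant capacity problem in $\mathcal O(n^2T)$ operations and the uncapacitated problem in $\mathcal O(n^2)$.

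*Key words:* lot-sizing; backlogging; scenario trees; dynamic programming

*MSC subject classification:* Primary: 90C39, 90C15; Secondary: 90B05

---

## 1. Introduction

The lot-sizing problem asks when and how much to produce when each production run incurs a setup cost. Its algorithmic study goes back to Wagner and Whitin [10]. For $T$ periods and a constant capacity, Florian and Klein [3] gave an $\mathcal O(T^4)$ algorithm. The bound $\mathcal O(T^3)$ was reached by van Hoesel and Wagelmans [8] without backlogging and by Van Vyve [9] with backlogging. Varying capacities make the problem NP-hard (see Bitran and Yanasse [1]). For that case, Chen, Hearn and Lee [2] build the value function from linear segments, and Shaw and Wagelmans [7] give a pseudo-polynomial algorithm. Mehiri, Absi and Suzanne [6] recently unified many polynomial cases through grids of cumulative production levels.

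When the data are uncertain, the sequence of periods becomes a scenario tree with $n$ nodes and all leaves in period $T$. We call the tree *branching* if each non-leaf node has at least two children. Guan and Miller [5] computed the value function of the uncapacitated problem on branching trees in polynomial time. Guan [4, Theorem 4.1] obtained the bound $\mathcal O(n^4)$ on these trees for the stochastic capacitated lot-sizing problem (SCLS) with backlogging and arbitrary capacities. This is the theorem we reprove.

Guan's argument is the only earlier proof that we know. It establishes a production path property for optimal solutions, proves continuity by examining the jumps of an auxiliary function, and locates the convex breakpoints. A case analysis of several pages then shows that one step of the recursion multiplies the number of breakpoints by at most four.

We keep Guan's recursion and his plan of combining constant growth per period with logarithmic depth, but need none of the four steps just listed. The factor four matters in [4] because the largest possible function size is charged to each of the $n$ nodes. If the work is added up level by level, any factor below eight suffices. The factor six comes almost for free: the old breakpoints and their translates by the capacity cut the line into twice as many intervals, and on each interval the new function is a minimum of three lines. This description of one step is in the spirit of [2].

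Section 2 fixes the model, and Section 3 contains the complete proof of Guan's theorem. The later sections are not needed for that proof. Section 4 improves the bound on branching trees to $\mathcal O(n^2\log n)$ without changing the algorithm. Section 5 recovers the other two theorems of [4], which concern arbitrary scenario trees and a given initial inventory, and removes a factor $\log n$ in the constant capacity case. Section 6 concludes. No result from the literature is used in the proofs.

## 2. Notation and the Model

Let $\mathcal V$ be the node set of a scenario tree with root $1$ and $n\ge2$ nodes. Node $i$ has period $t(i)$, parent $i^-$ and set of children $\mathcal C(i)$. We write $1^-=0$. As in [4], the root is in period $1$ and every leaf is in period $T$. *Level* $r$ consists of the nodes with $T-t(i)+1=r$, so the leaves form level $1$. A branching tree satisfies $n\ge 1+2+\dots+2^{T-1}$, that is,

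$$2^T\le n+1. \tag{1}$$

Node $i$ has demand $d_i$, capacity $\mu_i$, setup cost $\beta_i$, and unit production, holding and backlogging costs $\alpha_i,h_i,b_i$. All are nonnegative, and the costs are already weighted by the probability of the node. For an initial inventory $s_0\in\mathbb R$, SCLS with backlogging is

$$\begin{aligned}
\min\quad&\sum_{i\in\mathcal V}\bigl(\alpha_ix_i+\beta_iy_i+\max\{h_is_i,-b_is_i\}\bigr)\\
\text{s.t.}\quad&s_i=s_{i^-}+x_i-d_i,\qquad 0\le x_i\le\mu_iy_i,\qquad y_i\in\{0,1\}\qquad\forall\, i\in\mathcal V.
\end{aligned}$$

Here $x_i$ is the production, $y_i$ the setup decision and $s_i$ the net inventory. The *optimal value function* gives the optimum as a function of $s_0$.

Throughout, *piecewise linear* means continuous on $\mathbb R$ with finitely many affine pieces. A *breakpoint* is a point where the slope changes. To compute such a function is to list its breakpoints in order, together with the formula of each piece. As in [4], running time counts arithmetic operations and comparisons.

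## 3. A Polynomial Time Algorithm for SCLS with Backlogging on Branching Trees

### 3.1 The recursion

Let $H_i(s)$ be the optimal cost of the subtree rooted at $i$ when the inventory entering $i$ is $s$. Let $G_i(s)$ be this cost when there is no setup at $i$. Once the decision at $i$ is fixed, the subtrees of its children are independent. Hence

$$G_i(s)=\max\{h_i(s-d_i),\,b_i(d_i-s)\}+\sum_{\ell\in\mathcal C(i)}H_\ell(s-d_i), \tag{2}$$

$$H_i(s)=\min\Bigl\{G_i(s),\ \beta_i+\min_{0\le x\le\mu_i}\bigl[\alpha_ix+G_i(s+x)\bigr]\Bigr\}. \tag{3}$$

The sum is empty at a leaf. The algorithm applies (2) and (3) at every node, from the leaves upward, and returns the optimal value function $H_1$. It uses two standard routines.

**OBSERVATION 1** *A sum of $c$ piecewise linear functions with $m$ breakpoints in total has at most $m$ breakpoints. It can be computed in $\mathcal O((m+c)(1+\log c))$ time.*

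Indeed, two functions are added by merging their lists, and $\lceil\log_2c\rceil$ rounds of pairwise additions suffice.

**OBSERVATION 2** *If $m$ numbers enter a collection and leave it in their order of entry, then its minimum can be maintained in $\mathcal O(m)$ total time.*

This is the sliding window minimum (compare [7]). Keep a list of the present numbers that are smaller than all later arrivals. The list is increasing, and its head is the minimum. An arriving number deletes the entries at the tail that are at least as large, and is then appended. A departing number is deleted from the head if it is still there. Each number is appended once and deleted at most once.

### 3.2 Counting breakpoints

**LEMMA 3.1** *If $G_i$ is piecewise linear with $m$ breakpoints, then $H_i$ is piecewise linear with at most $6m+2$ breakpoints, and it can be computed from $G_i$ in $\mathcal O(m+1)$ time.*

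PROOF. We drop the index $i$. By (3), $H$ is a pointwise minimum of horizontal and vertical translates of $G$. These share a Lipschitz constant, so $H$ is continuous.

Let $B$ be the set of breakpoints of $G$. Removing the *cut points* $B\cup(B-\mu)$ from $\mathbb R$ leaves at most $2m+1$ open intervals. Let $J$ be one of them. A point $u\in B$ lies in the window $[s,s+\mu]$ exactly when $u-\mu\le s\le u$. Therefore $B\cap[s,s+\mu]$ is the same set $B_J$ for all $s\in J$. Put

$$\gamma_J=\min_{u\in B_J}\,[\alpha u+G(u)].$$

The function $\alpha u+G(u)$ attains its minimum over the window at $u=s$, at $u=s+\mu$, or at a point of $B_J$. In (3), the choice $u=s$ costs $\beta+G(s)\ge G(s)$ and can be ignored. Thus

$$H(s)=\min\bigl\{\,G(s),\ \ \beta+\alpha\mu+G(s+\mu),\ \ \beta+\gamma_J-\alpha s\,\bigr\}\qquad\text{for } s\in J, \tag{4}$$

where the last term is omitted if $B_J=\emptyset$. Each term is affine on $J$, so $H$ has at most two breakpoints in $J$. Together with the cut points, this gives at most $2(2m+1)+2m=6m+2$ breakpoints.

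To compute $H$, merge the lists $B-\mu$ and $B$ and sweep from left to right, keeping the current pieces of $G(s)$ and $G(s+\mu)$. A point $u\in B$ enters the window at $s=u-\mu$ and leaves it after $s=u$. Points therefore leave in their order of entry, and Observation 2 yields all the $\gamma_J$ in $\mathcal O(m+1)$ time. Formula (4) then takes constant time per interval. Finally, discard the cut points at which the slope does not change. □

**PROPOSITION 3.1** *All $G_i$ and $H_i$ are piecewise linear. The total number $M_r$ of breakpoints of the functions $H_i$ on level $r$ is at most $2n\,6^r$.*

PROOF. We use induction on $r$, with $M_0=0$. By (2), the functions $G_i$ on level $r$ are piecewise linear and have at most $M_{r-1}+n$ breakpoints in total. By Lemma 3.1, the functions $H_i$ on this level are piecewise linear and

$$M_r\le 6(M_{r-1}+n)+2n.$$

Hence $M_r\le 8n(6^r-1)/5\le 2n\,6^r$. □

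**THEOREM 3.1** (Guan [4]) *On a branching scenario tree, the optimal value function of SCLS with backlogging is piecewise linear and continuous, and it can be computed in $\mathcal O(n^4)$ time.*

PROOF. By Observation 1 and Lemma 3.1, level $r$ takes $\mathcal O((M_{r-1}+n)\log n)$ time. By Proposition 3.1, the sum over all levels is $\mathcal O(n\,6^T\log n)$. Inequality (1) gives $6^T\le(n+1)^{\log_26}$. Since $\log_26<2.6$, the running time is $\mathcal O(n^{3.6})$. □

## 4. A Sharper Analysis of the Same Algorithm

Following [4], call a breakpoint *convex* if the slope increases there. Between consecutive convex breakpoints a piecewise linear function is concave, and concavity is all that formula (4) requires. The use of piecewise concavity goes back to Zangwill [11]. Part (b) below is a one-step form of [4, Proposition 4.3].

**LEMMA 4.1** *Suppose that $G_i$ has $m$ breakpoints. Let $K$ be the set of convex ones, and let $v=|K|$.*

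*(a) For every $s$, the minimum of $\alpha_iu+G_i(u)$ over $[s,s+\mu_i]$ is attained at an endpoint or at a point of $K$.*

*(b) Every convex breakpoint of $H_i$ lies in $K\cup(K-\mu_i)$.*

*(c) $H_i$ has at most $2m+4v+2$ breakpoints.*

PROOF. We again drop the index. The points of $K$ divide the window into closed intervals on which $\alpha u+G(u)$ is concave. This proves (a). By (a), the derivation of (4) remains valid with $K$ in place of $B$.

Let $J$ be one of the at most $2v+1$ open intervals left by removing $K\cup(K-\mu)$. Let $p_J$ and $q_J$ be the numbers of breakpoints of $G(s)$ and $G(s+\mu)$ in $J$. Both functions are concave on $J$, so there they are minima of $p_J+1$ and $q_J+1$ affine functions. By (4), $H$ is a minimum of at most $p_J+q_J+3$ affine functions on $J$. Hence it is concave on $J$, which proves (b), and it has at most $p_J+q_J+2$ breakpoints in $J$.

Each of $\sum_Jp_J$ and $\sum_Jq_J$ is at most $m-v$. Including the cut points, $H$ has at most $2(m-v)+2(2v+1)+2v=2m+4v+2$ breakpoints. □

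**PROPOSITION 4.1** *For every level $r$, we have $M_r\le4nr2^r$.*

PROOF. Let $N_r$ be the total number of convex breakpoints of the functions $H_i$ on level $r$, with $N_0=0$. A convex breakpoint of a sum is a convex breakpoint of some summand. So the functions $G_i$ on level $r$ have at most $N_{r-1}+n$ convex breakpoints in total. Lemma 4.1(b) gives $N_r\le2(N_{r-1}+n)$, whence $N_r\le2n(2^r-1)$. Lemma 4.1(c) now gives

$$M_r\le2(M_{r-1}+n)+4(N_{r-1}+n)+2n\le2M_{r-1}+4n2^r,$$

and the claim follows by induction. □

**THEOREM 4.1** *On a branching scenario tree, the optimal value function of SCLS with backlogging has $\mathcal O(n^2\log n)$ breakpoints, and the algorithm of Section 3 computes it in $\mathcal O(n^2\log n)$ time.*

PROOF. The first claim follows from Proposition 4.1 and (1).

For the second, let $i$ be a node on level $r$. The subtree of each child of $i$ has at least $2^{r-2}$ leaves. Together with (1), this shows that (2) has $c=|\mathcal C(i)|+1\le8n/2^r$ summands. The factor $1+\log c$ in Observation 1 is therefore $\mathcal O(\sqrt{n/2^r})$. By Proposition 4.1, level $r$ takes time

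$$\mathcal O\bigl(nT2^r\sqrt{n/2^r}\bigr)=\mathcal O\bigl(n^{3/2}\,T\,2^{r/2}\bigr).$$

The sum over $r\le T$ is $\mathcal O(n^{3/2}T2^{T/2})$, which is $\mathcal O(n^2\log n)$ by (1). □

**COROLLARY 4.1** *If every non-leaf node has exactly $C\ge2$ children, then the number of breakpoints and the running time are $\mathcal O(n^{1+\log_C2}\log n)$.*

PROOF. Both are $\mathcal O(nT2^T\log C)$ by Observation 1, Lemma 3.1 and Proposition 4.1. Now use $n\ge C^{T-1}$. □

These bounds imply those of Proposition 4.4 and Corollaries 4.2 and 4.3 in [4].

**REMARK 4.1** Theorem 4.1 is optimal up to the factor $\log n$. Take the complete binary tree, and set

$$p_i=2^{1-t(i)},\qquad \mu_i=2^{T-t(i)},\qquad \beta_i=p_i\mu_i,\qquad \alpha_i=h_i=0.$$

Let $d_i=b_i=0$ at non-leaf nodes. Give the leaves $k$ distinct demands $d_k\in(0,\frac12)$ and backlogging costs $b_k=2p_k$. Unit production and holding costs are zero, so we may assume $x_i=\mu_iy_i$. The total production $w_k$ on the path to leaf $k$ is then an integer, and the cost is

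$$\sum_kp_k\bigl(w_k+2\max\{0,d_k-s_0-w_k\}\bigr)=\sum_kp_k\bigl(d_k-s_0+|d_k-s_0-w_k|\bigr).$$

Let $j\in\{0,\dots,2^T-1\}$ and $s_0\in[-j,-j+\frac12]$. For every $k$, the integer nearest to $d_k-s_0$ is $j$. Choosing the setups according to the binary digits of $j$ makes every $w_k$ equal to $j$, so this plan is optimal throughout the interval. Each $d_k-j$ is therefore a breakpoint of $H_1$, which has at least $2^{T-1}\cdot2^T=(n+1)^2/2$ breakpoints.

## 5. Constant Capacitated and Uncapacitated Problems with Backlogging

We now drop the branching assumption, fix $s_0$, and ask for an optimal solution. Suppose first that $\mu_i=\mu$ for all $i$. Let $D_i$ be the total demand on the path from the root to $i$, including $i$, and let $D_0=0$. We describe a plan by its *cumulative supplies* $z_i=s_i+D_i$, so that $z_0=s_0$ and $x_i=z_i-z_{i^-}$. Define

$$A=\{s_0\}\cup\{D_k:k\in\mathcal V\},\qquad Z_t=\{a+j\mu:\ a\in A,\ j\in\mathbb Z,\ -T\le j\le t\}.$$

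For $s_0=0$, these are the states of [4, Proposition 5.2]. Their deterministic counterpart is the constant capacity grid of [6]. Lemma 4.1 lets us justify them without a production path property.

**PROPOSITION 5.1** *If all capacities equal $\mu$, then every convex breakpoint of $G_i$ has the form $D_k-D_{i^-}-j\mu$ with $k\in\mathcal V$ and $j\in\{0,\dots,T-t(i)\}$.*

PROOF. We use induction from the leaves. By (2), such a breakpoint is either $d_i=D_i-D_{i^-}$, or $d_i+u$ for a convex breakpoint $u$ of some $H_\ell$ with $\ell\in\mathcal C(i)$. In the latter case, Lemma 4.1(b) and the induction hypothesis give $u=D_k-D_i-j\mu$ with $0\le j\le T-t(\ell)+1=T-t(i)$. □

**THEOREM 5.1** *On any scenario tree and for a given initial inventory, SCLS with backlogging and constant capacity can be solved in $\mathcal O(n^2T)$ time.*

PROOF. Put $g_i(z)=G_i(z-D_{i^-})$ and $f_i(z)=H_i(z-D_{i^-})$. Then

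$$g_i(z)=\max\{h_i(z-D_i),\,b_i(D_i-z)\}+\sum_{\ell\in\mathcal C(i)}f_\ell(z)\qquad\text{for } z\in Z_{t(i)}, \tag{5}$$

$$f_i(z)=\min\Bigl\{g_i(z),\ \beta_i-\alpha_iz+\min_{u\in Z_{t(i)}\cap[z,z+\mu]}[\alpha_iu+g_i(u)]\Bigr\}\qquad\text{for } z\in Z_{t(i)-1}. \tag{6}$$

Equation (5) restates (2). Equation (6) follows from (3) and Lemma 4.1(a), because $Z_{t(i)}$ contains $z$, $z+\mu$ and, by Proposition 5.1, all convex breakpoints of $g_i$. Every value needed on a right-hand side is supplied by (5) at the same node or by (6) at a child.

Sort the $\mathcal O(nT)$ points $a+j\mu$ of $Z_T$ once, keeping their labels $j$. This takes $\mathcal O(nT\log n)$ time, after which any $Z_t$ can be listed in order in $\mathcal O(nT)$ time. Now tabulate (5) and (6) from the leaves upward. Equation (5) takes $\mathcal O(nT)$ time per summand, and there are $2n-1$ summands in the whole tree. Equation (6) takes $\mathcal O(nT)$ time per node by Observation 2. The optimal value is $f_1(s_0)$, and following the recorded minimizers down from the root gives an optimal plan. □

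In the uncapacitated problem, a setup permits any nonnegative production quantity.

**THEOREM 5.2** (Guan [4]) *On any scenario tree and for a given initial inventory, the uncapacitated problem with backlogging can be solved in $\mathcal O(n^2)$ time.*

PROOF. *Truncate* a plan by replacing each $z_i$ with $\min\{z_i,\max A\}$. This increases no production quantity, inventory or backlog, and so does not increase the cost. A truncated plan has all $z_i$ in $[\min A,\max A]$. Imposing a constant capacity $\mu>\max A-\min A$ therefore leaves the optimal value unchanged.

The proof of Theorem 5.1 then gives an optimal plan with all $z_i\in Z_T$. Since $Z_T\cap[\min A,\max A]=A$, its truncation is an optimal plan with all $z_i\in A$. The best plan of this kind is found by (5) and (6) with every $Z_t$ replaced by $A$. As $|A|\le n+1$, this takes $\mathcal O(n^2)$ time. □

## 6. Conclusions

The polynomial solvability of SCLS with backlogging on branching trees follows from formula (4) and the logarithmic depth of the tree. Applied between all breakpoints, the formula proves Guan's $\mathcal O(n^4)$ theorem. Applied between convex breakpoints only, it gives the bound $\mathcal O(n^2\log n)$ on these trees, and it justifies the state sets for the constant capacity and uncapacitated problems on arbitrary scenario trees. We have not determined whether the worst-case number of breakpoints on branching trees is of order $n^2$, of order $n^2\log n$, or in between.

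## References

[1] G. R. Bitran and H. H. Yanasse. Computational complexity of the capacitated lot size problem. *Management Science*, 28:1174–1186, 1982.

[2] H.-D. Chen, D. W. Hearn, and C.-Y. Lee. A new dynamic programming algorithm for the single item capacitated dynamic lot size model. *Journal of Global Optimization*, 4:285–300, 1994.

[3] M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20, 1971.

[4] Y. Guan. Algorithms for stochastic lot-sizing problems with backlogging. Preprint 1974, Optimization Online, 2008. All numbering and comparisons refer to this version.

[5] Y. Guan and A. J. Miller. Polynomial-time algorithms for stochastic uncapacitated lot-sizing problems. *Operations Research*, 56:1172–1183, 2008.

[6] E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.

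[7] D. X. Shaw and A. P. M. Wagelmans. An algorithm for single-item capacitated economic lot sizing with piecewise linear production costs and general holding costs. *Management Science*, 44:831–838, 1998.

[8] C. P. M. van Hoesel and A. P. M. Wagelmans. An $\mathcal O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, 42:142–150, 1996.

[9] M. Van Vyve. Algorithms for single item constant capacity lotsizing problems. CORE Discussion Paper 2003/7, Université catholique de Louvain, 2003.

[10] H. M. Wagner and T. M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.

[11] W. I. Zangwill. The piecewise concave function. *Management Science*, 13:900–912, 1967.
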